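# The Noisy Laplacian by Averaging: a Short Proof of the Threshold Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, elementary proof of the main theorem of Kokot, Murad and Meila on the Laplacian of a noisy manifold. The theorem says that noise of amplitude $r$ perturbs the eigenvalues, spectral projections and eigenfunctions by $O(r)$, below a threshold of order $r^{-2}$. The original proof splits the Laplacian of the Sasaki metric into commuting operators, expands the Euclidean metric around the Sasaki metric, and applies the theory of quasi-unitary equivalence. We need none of these steps. Once we have differentiated the average of a function over the noise, the eigenvalue bound follows from the min–max principle and the eigenfunction bounds from one test function. The eigenvalue constant is explicit and depends only on the intrinsic dimension and the reach.

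## 1. Introduction

In this paper, we look again at why Diffusion Maps [2] tolerates noise. Kokot, Murad and Meila [1, Theorem 3.1] explain this at the population level. If data fill a tube of radius $r$ around a manifold $\mathcal M$, then the Neumann Laplacian of the tube reproduces the spectral data of $\mathcal M$ with error $O(r)$, up to the first nonzero eigenvalue $\lambda_1^V/r^2$ of the noise.

Their proof, the only one we know, has three stages, and each rests on outside results. The Sasaki Laplacian is diagonalized using the theory of Riemannian submersions with totally geodesic fibers (see [3]). The Euclidean and Sasaki metrics are then compared on a rescaled tube. Finally, the spectral data are transferred by quasi-unitary equivalence (see [4]). For other thin Neumann domains there is a more direct tradition, in which functions are extended constantly across the domain and averaged over its cross-sections [6; 7; 8; 9]. We show that these two operations give the whole theorem, all the way to the threshold.

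**Contributions** First, we prove the theorem, weighted and unweighted, in any codimension and for all $r<1$. The only outside inputs are normal coordinates on a tube and the variational description of a discrete spectrum, both stated in Section 2. The complete proof is Appendix A.

Second, we clarify one boundary case. The projection bound as printed in [1] can fail when the cutoff is exactly an eigenvalue of $\mathcal M$. We prove it at every other cutoff, along with a version that holds at all cutoffs.

Third, a small change in the argument improves the eigenvalue error to $O(r^2)$ for centered noise.

## 2. Notation and Background on Tubes

Let $\mathcal M\subset\mathbb R^D$ be a compact $C^3$ manifold without boundary, of dimension $d<D$ and reach $\tau>1$. For $0<r<1$, let $T=T_r(\mathcal M)$ be the set of points at distance less than $r$ from $\mathcal M$. For $v\in N_x\mathcal M$, the *shape operator* $S_v$ is a symmetric map of $T_x\mathcal M$, linear in $v$. It is defined by the property that, for a normal field $v(t)$ along a curve $x(t)$, the tangential part of $\dot v$ is $-S_v\dot x$. The field is *parallel* if $\dot v$ has no normal part. Parallel fields define linear isometries between normal spaces, called parallel transport.

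We use the following classical facts [10; 11, Proposition 6.1; 12]. The map $(x,v)\mapsto x+v$ is a $C^2$ diffeomorphism from the normal vectors of length less than $\tau$ onto $T_\tau(\mathcal M)$. Its Jacobian is $\det(I-S_v)$, and $\|S_v\|\le |v|/\tau$. Write

$$\pi(x+v)=x,\qquad \pi^*f=f\circ\pi,\qquad B=I-S_v,\qquad \theta=(1-r/\tau)^{-1}.$$

On $T$, the eigenvalues of $B$ lie in $[\theta^{-1},\theta]$. At $x+v$ we split the Euclidean gradient as $\nabla u=\nabla^\top u+\nabla^\perp u$ along $T_x\mathcal M\oplus N_x\mathcal M$.

### 2.1. The Noise Model

Fix positive continuous probability densities $p$ on $\mathcal M$ and $q$ on the closed unit ball of $\mathbb R^{D-d}$, and write $dp=p\,dx$. The noise at $x$ has a law $\nu_x$ on $N_x\mathcal M$ with density $r^{d-D}q(v/r)$ in some orthonormal basis. We assume that parallel transport carries these laws to one another. This is the factorization hypothesis of [1], and it is automatic for radial $q$. Define the *noise average* $\bar u$ and the measure $\nu$ on $T$ by

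$$\bar u(x)=\int u(x+v)\,\nu_x(dv),\qquad \int_T u\,d\nu=\int_{\mathcal M}\bar u\,dp .$$

We study the probability measure $\mu=\rho\nu$, where either $\rho=1$ or $\rho=\det B/\int\det B\,d\nu$. The first choice is the weighted case of [1]. The second makes the density factor with respect to Lebesgue measure, and for constant $p,q$ it is the unweighted case. For both choices,

$$\sup\rho/\inf\rho\le\theta^{2d},\qquad \theta^{-2d}\le\rho\le\theta^{2d}.\tag{1}$$

Unmarked norms of functions on $T$, and of operators on them, are those of $L^2(\mu)$.

**Laplacian operators** Let $\Delta_{\mathcal M}$ be the non-negative operator on $L^2(p)$ with form $\int|\nabla f|^2dp$ on $H^1(\mathcal M)$. Let $\Delta$ be the Neumann operator on $L^2(\mu)$ with form $\int|\nabla u|^2d\mu$ on $H^1(T)$. Both have discrete spectrum. We list orthonormal eigenpairs in non-decreasing order, starting from $k=0$:

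$$(\lambda_k,\phi_k)\ \text{ for }\Delta_{\mathcal M},\qquad (\ell_k,\psi_k)\ \text{ for }\Delta .$$

By the min–max principle, $\ell_k$ is at most the maximum of the Rayleigh quotient $\int|\nabla u|^2d\mu/\int u^2d\mu$ on any $(k+1)$-dimensional subspace of $H^1(T)$. It is at least the infimum of this quotient on any subspace of codimension at most $k$.

We write $P_\lambda(\cdot)$ for the spectral projection onto eigenvalues $<\lambda$, and $P_K(\Delta)$ for the projection onto the span of $\psi_0,\dots,\psi_{K-1}$. By $\pi^*P_\lambda(\Delta_{\mathcal M})$ we mean the orthogonal projection of $L^2(\mu)$ onto $\operatorname{span}\{\pi^*\phi_i:\lambda_i<\lambda\}$. Remark A.3 covers the other natural reading of this symbol.

Let $\lambda_1^V$ be the first nonzero Neumann eigenvalue of the unit ball with weight $q$. The *noise threshold* is

$$\Theta=\lambda_1^V/r^2 .$$

The variational definition of $\lambda_1^V$, scaled to each fiber and integrated over $\mathcal M$, gives

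$$\Theta\int(u-\pi^*\bar u)^2\,d\nu\le\int|\nabla^\perp u|^2\,d\nu,\qquad u\in H^1(T).\tag{2}$$

### 2.2. Gradients of Extensions and Averages

The geometry enters through two formulas, which come from differentiating along the same curve.

**Lemma 2.1.** *If $f\in H^1(\mathcal M)$ and $u\in H^1(T)$, then $\pi^*f\in H^1(T)$, $\bar u\in H^1(\mathcal M)$, and*

$$\nabla\pi^*f=B^{-1}\nabla f,\qquad \nabla\bar u=\overline{B\,\nabla^\top u}.$$

## 3. Spectral Analysis of the Tube

### 3.1. The Spectrum Below the Threshold

As in [1], the densities $p,q$ are held fixed while $r$ varies. We write $C$ for constants depending only on $d$ and $\tau$. Constants $C_\lambda$ may also depend on $\lambda$, the spectrum of $\Delta_{\mathcal M}$ and $\lambda_1^V$. None depends on $r$. Put

$$\kappa=\theta^{2d+2},\qquad\varepsilon=\kappa-1 .$$

Since $\varepsilon$ is convex in $r$ and vanishes at $r=0$, we have $\varepsilon\le Cr$ with $C=(1-1/\tau)^{-2d-2}-1$.

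**Theorem 3.1** (Threshold theorem; cf. [1, Theorem 3.1])**.** *Let $r<1<\tau$, and let $\mu$ be as in Section 2.1.*

1. *If $\lambda_k<\Theta$, then*
$$|\lambda_k-\ell_k|\le\varepsilon\lambda_k\le C\lambda_k r .$$

2. *Let $0<\lambda<\Theta$, and let $K$ be the number of indices $i$ with $\lambda_i<\lambda$. Then*
$$\|\pi^*P_\lambda(\Delta_{\mathcal M})-P_K(\Delta)\|\le C_\lambda r .$$
*If $\lambda$ is not an eigenvalue of $\Delta_{\mathcal M}$, then also*
$$\|\pi^*P_\lambda(\Delta_{\mathcal M})-P_\lambda(\Delta)\|\le C_\lambda r .$$

3. *If $\lambda_k\le\lambda<\Theta$ and $\lambda_k$ is simple, then for a suitable sign of $\psi_k$,*
$$\|\pi^*\phi_k-\psi_k\|\le C_\lambda\lambda_k r .$$

The numerical factors $8$ and $16$ of [1] are absorbed in the constants. The condition on $\lambda$ in the second half of part 2 is not printed in [1], but it cannot be dropped. An arbitrarily small perturbation can move an eigenvalue across a cutoff placed exactly on it, and Example B.1 shows that this happens for a round sphere.

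The reason for the threshold is as follows. A function on the tube is the sum of its noise average and a fluctuation. The tangential gradient controls the average through the spectrum of $\mathcal M$, and the normal gradient controls the fluctuation through (2). The two gradients are orthogonal, so the two estimates add without loss.

### 3.2. The Order of the Eigenvalue Error

The authors of [1, Section 6] expect an error of order $r$ to be optimal. For eigenvalues, this is true over the full class of noise laws (Example B.2). Centered noise does better.

**Proposition 3.2.** *Suppose that $\rho=1$ and $\int v\,\nu_x(dv)=0$ for all $x$. Let $\delta=r/\tau$. Then, whenever $\lambda_k\le\Theta$,*

$$\frac{\lambda_k}{1+\delta^2}\le\ell_k\le\frac{1+\delta^2}{(1-\delta^2)^2}\,\lambda_k .$$

## 4. Discussion and Related Work

The theorem, the noise model and the threshold are due to [1]. That paper also lifts curves by parallel transport, and our formula for $\nabla\bar u$ is a Euclidean counterpart of its Lemma B.1, which is quoted there from submersion theory. What we add is that this formula already implies the theorem. There is no need for a second Laplacian on the tube, a joint eigenbasis, a metric expansion or an abstract perturbation theorem.

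Schatzman [5] proved convergence of Neumann eigenvalues for thin sets around a hypersurface. The scheme of extension, averaging and min–max is standard for domains collapsing to a graph [6; 7; 8]. Hu [9] recently combined sectional averages with a residual estimate to obtain a quadratic rate for thin convex domains around a segment. Such arguments usually treat the fluctuation as an error term, at a relative cost of order $r^2\lambda_k$. That cost is of order one near the threshold, which is too large for Theorem 3.1.

To avoid it, our lower bound keeps the two energies separate, as in the usual proof that Poincaré inequalities tensorize [14, Section 4.3]. Our upper bound is the argument of Milman's contraction principle [13], applied to $\pi$. Lemma A.2 is a residual-over-gap estimate in the spirit of Davis and Kahan [15], with the residual measured against an energy norm; see [16] and its references for that device in the study of graph Laplacians. We prove each of these steps directly.

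Like [1], we treat only the continuum operator. Ageev and Aizenbud [17] study the complementary problem of graph Laplacians on noisy samples, when the noise is small relative to the bandwidth.

# Appendix

## A. Proof of the Threshold Theorem

### A.1. The Gradient Formulas

*Proof of Lemma 2.1.* First let $f\in C^1(\mathcal M)$ and $u\in C^1(\overline T)$. Take a curve $x(t)$ in $\mathcal M$ with $x(0)=x$ and $\dot x(0)=\xi$, and let $v(t)$ be the parallel field along it with $v(0)=v$. The curve $y_v(t)=x(t)+v(t)$ has initial velocity

$$\dot y_v(0)=\xi-S_v\xi=B\xi .$$

Differentiating $\pi^*f(y_v(t))=f(x(t))$ gives $B\nabla^\top\pi^*f=\nabla f$. Also $\nabla^\perp\pi^*f=0$, because $\pi^*f$ is constant on fibers. This proves the first formula.

Parallel transport preserves the noise, so

$$\bar u(x(t))=\int u(y_v(t))\,\nu_x(dv).$$

The measure on the right does not depend on $t$. Differentiating gives $\nabla\bar u\cdot\xi=\overline{\nabla^\top u\cdot B\xi}$, which is the second formula.

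The formulas and Jensen's inequality show that $f\mapsto\pi^*f$ and $u\mapsto\bar u$ are bounded in $H^1$. The lemma follows by density. $\square$

### A.2. Eigenvalues

From now on write $u_i=\pi^*\phi_i$. These functions are orthonormal in $L^2(\nu)$.

**Lemma A.1.** *For every $k$, $\ \kappa^{-1}\min\{\lambda_k,\Theta\}\le\ell_k\le\kappa\lambda_k$.*

*Proof.* If $u=\pi^*f$ lies in the span of $u_0,\dots,u_k$, then Lemma 2.1 gives

$$\int|\nabla u|^2d\nu\le\theta^2\int|\nabla f|^2dp\le\theta^2\lambda_k\int u^2d\nu .$$

Suppose instead that $u\in H^1(T)$ satisfies the $k$ linear conditions $\bar u\perp\phi_0,\dots,\phi_{k-1}$. We have $\int u^2d\nu=\int\bar u^2dp+\int(u-\pi^*\bar u)^2d\nu$, and therefore

$$
\begin{aligned}
\min\{\lambda_k,\Theta\}\int u^2d\nu
&\le\lambda_k\int\bar u^2dp+\Theta\int(u-\pi^*\bar u)^2d\nu\\
&\le\int|\nabla\bar u|^2dp+\int|\nabla^\perp u|^2d\nu\\
&\le\theta^2\int|\nabla u|^2d\nu .
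\end{aligned}
$$

The second line uses the conditions on $\bar u$ and (2). The third uses $|\nabla\bar u|^2\le\theta^2\,\overline{|\nabla^\top u|^2}$, which follows from Lemma 2.1 and Jensen's inequality.

By (1), replacing $\nu$ with $\mu$ changes a Rayleigh quotient by a factor of at most $\theta^{2d}$. The min–max principle gives both bounds. $\square$

### A.3. Eigenfunctions

For $\lambda_i<\Theta$, let $g_i>0$ be the distance from $\lambda_i$ to the set $\{\Theta\}\cup\{\lambda_j:\lambda_j\ne\lambda_i\}$.

**Lemma A.2.** *If $\lambda_i<\Theta$, the distance in $L^2(\mu)$ from $u_i$ to $\operatorname{span}\{\psi_j:\lambda_j=\lambda_i\}$ is at most $5\sqrt{2\kappa}\,\varepsilon\lambda_i/g_i$.*

*Proof.* If $\lambda_i=0$, then $u_i$ is locally constant. It lies in $\ker\Delta$, which is the stated span by Lemma A.1. So let $\lambda_i>0$, and note that $g_i\le\lambda_i$ because $\lambda_0=0$. We may assume $\varepsilon\lambda_i\le g_i/4$, since otherwise the bound $\|u_i\|\le\sqrt\kappa$ suffices.

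*The gap.* Lemma A.1 gives $\ell_j\le(1+\varepsilon)(\lambda_i-g_i)$ if $\lambda_j<\lambda_i$, and $\ell_j\ge(1-\varepsilon)(\lambda_i+g_i)$ if $\lambda_j>\lambda_i$. In both cases $|\ell_j-\lambda_i|\ge g_i/2$. Hence

$$\ell_j+\lambda_i\le|\ell_j-\lambda_i|+2\lambda_i\le\frac{5\lambda_i}{g_i}\,|\ell_j-\lambda_i|\qquad\text{whenever }\lambda_j\ne\lambda_i.\tag{3}$$

*The residual.* For $w\in H^1(T)$, test the eigenvalue equation of $\phi_i$ against $\bar w$ and apply Lemma 2.1:

$$\lambda_i\int u_iw\,d\nu=\lambda_i\int\phi_i\bar w\,dp=\int\nabla\phi_i\cdot\nabla\bar w\,dp=\int B^2\nabla u_i\cdot\nabla w\,d\nu .$$

Here $d\nu=\rho^{-1}d\mu$. By (1), both $\rho^{-1}$ and the eigenvalues of $\rho^{-1}B^2$ lie in $[\kappa^{-1},\kappa]$, so they are within $\varepsilon$ of $1$. With $N(w)^2=\int(|\nabla w|^2+\lambda_iw^2)\,d\mu$, the Cauchy–Schwarz inequality now gives

$$\Big|\int(\nabla u_i\cdot\nabla w-\lambda_iu_iw)\,d\mu\Big|\le\varepsilon N(u_i)N(w).\tag{4}$$

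Lemma 2.1 and (1) also give $N(u_i)^2\le2\kappa\lambda_i$.

*The test function.* Expand $u_i=\sum_jc_j\psi_j$ and take

$$w=\sum_{j:\,\lambda_j\ne\lambda_i}\operatorname{sign}(\ell_j-\lambda_i)\,c_j\psi_j .$$

This function is in $H^1(T)$ because $\sum_j\ell_jc_j^2<\infty$, and $\|w\|$ is the distance we want to bound. The left side of (4) equals $\sum_{\lambda_j\ne\lambda_i}|\ell_j-\lambda_i|c_j^2$. So (3) and (4) yield

$$N(w)^2=\sum_{j:\,\lambda_j\ne\lambda_i}(\ell_j+\lambda_i)c_j^2\le\frac{5\lambda_i}{g_i}\,\varepsilon\sqrt{2\kappa\lambda_i}\;N(w).$$

Since $\sqrt{\lambda_i}\,\|w\|\le N(w)$, the claim follows. $\square$

*Proof of Theorem 3.1.* **Part 1** is Lemma A.1, since $\kappa^{-1}\ge1-\varepsilon$.

**Part 2.** Write $P=\pi^*P_\lambda(\Delta_{\mathcal M})$ and $Q=P_K(\Delta)$. For $i<K$ we have $\Theta-\lambda_i>\lambda-\lambda_i>0$, so $g_i$ has a positive lower bound depending only on $\lambda$ and the spectrum of $\Delta_{\mathcal M}$. The span in Lemma A.2 lies in the range of $Q$, so $\|(I-Q)u_i\|\le C_\lambda r$.

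A unit vector $e=\sum_{i<K}a_iu_i$ has $\sum a_i^2=\int e^2d\nu\le\kappa$. Hence $\|(I-Q)e\|\le C_\lambda r$ as well. Let $e_1,\dots,e_K$ be an orthonormal basis of the range of $P$. Both projections have rank $K$, so

$$\|P-Q\|^2\le\operatorname{tr}\big[(P-Q)^2\big]=2(K-\operatorname{tr}PQ)=2\sum_{n=1}^K\|(I-Q)e_n\|^2\le C_\lambda r^2 .$$

Now suppose that $\lambda$ is not an eigenvalue, so that $\lambda_{K-1}<\lambda<\lambda_K$. As $r\to0$ we have $\kappa\to1$ and $\Theta\to\infty$. By Lemma A.1 there is thus an $r_0>0$ such that $\ell_{K-1}<\lambda<\ell_K$ for $r\le r_0$, and then $P_\lambda(\Delta)=Q$. For $r>r_0$ we simply use $\|P-P_\lambda(\Delta)\|\le1\le r/r_0$.

**Part 3.** If $\lambda_k=0$ is simple, then $\mathcal M$ is connected and both functions are the constant $\pm1$. Otherwise, choose the sign of $\psi_k$ so that $u_k=c\psi_k+z$ with $c\ge0$ and $z\perp\psi_k$. By (1), $\|u_k\|$ is within $\varepsilon$ of $1$, so $|c-1|\le\|z\|+\varepsilon$. Lemma A.2 and $g_k\le\lambda_k$ give

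$$\|u_k-\psi_k\|\le2\|z\|+\varepsilon\le C\lambda_kr/g_k .$$

If $\lambda_k<\lambda$, then $g_k$ is bounded below as in part 2. If $\lambda_k=\lambda$, then $g_k$ does not depend on $r$ for $r\le r_0=(\lambda_1^V/\lambda_{k+1})^{1/2}$. For $r>r_0$ the left side is at most $1+\sqrt\kappa\le Cr/r_0$. In each case the bound has the form $C_\lambda\lambda_kr$. $\square$

**Remark A.3.** One may instead read $\pi^*P_\lambda(\Delta_{\mathcal M})$ as the operator $\tilde Pw=\pi^*\big(P_\lambda(\Delta_{\mathcal M})\bar w\big)$. This is the $L^2(\nu)$-orthogonal projection onto the range of $P$, so $P\tilde P=\tilde P$ and $P\rho^{-1}(I-\tilde P)=0$. Hence $P-\tilde P=P(1-\rho^{-1})(I-\tilde P)$, which by (1) has norm at most $\varepsilon\theta^d\le Cr$. Part 2 therefore holds under either reading.

## B. Centered Noise and Two Examples

Nothing in this appendix is used in the proof of Theorem 3.1.

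### B.1. Proof of Proposition 3.2

Since $S_v$ is linear in $v$, its noise average is zero. On $[-\delta,\delta]$, the convex function $(1-s)^{-2}$ lies below its chord $a+bs$, where $a=(1+\delta^2)/(1-\delta^2)^2$. Therefore

$$\overline{B^{-2}}\le aI,\qquad\overline{B^2}=I+\overline{S_v^2}\le(1+\delta^2)I .$$

By Lemma 2.1, the first inequality gives $\int|\nabla\pi^*f|^2d\nu\le a\int|\nabla f|^2dp$. For a unit tangent vector $\xi$, the second inequality and Cauchy–Schwarz give

$$(\nabla\bar u\cdot\xi)^2\le\overline{|B\xi|^2}\;\,\overline{|\nabla^\top u|^2}\le(1+\delta^2)\,\overline{|\nabla^\top u|^2}.$$

In the proof of Lemma A.1 we may thus replace $\theta^2$ by $a$ in the upper bound and by $1+\delta^2$ in the lower bound. There is no further loss, because $\mu=\nu$. $\square$

### B.2. Examples

**Example B.1** (A cutoff on the spectrum). Let $\mathcal M$ be the sphere of radius $2$ in $\mathbb R^3$, with $\mu$ uniform on $T$. At outward displacement $s$ we have $B=(1+s/2)I$, so $B^{-2}\det B=I$. The average of $\det B$ over $|s|<r$ is $1+r^2/12$. Extension by $\pi^*$ therefore divides every Rayleigh quotient by $1+r^2/12$, and $\ell_k<\lambda_k$ for all $k\ge1$.

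Take $\lambda=\lambda_1=\lambda_2=\lambda_3=1/2$. Then $\pi^*P_\lambda(\Delta_{\mathcal M})$ has rank $1$, while $P_\lambda(\Delta)$ has rank at least $4$. Their difference has norm $1$ for every $r$.

**Example B.2** (Order $r$ is attained). Let $\mathcal M$ be the circle of radius $2$ in $\mathbb R^2$, with $p$ constant and $\rho=1$. Let $q$ have mean $m>0$ in the outward direction. Then $B=1+s/2$ and $\overline{B^{-2}}=1-mr+O(r^2)$. The trial functions $u_0,\dots,u_k$ give $\ell_k\le(1-mr+O(r^2))\lambda_k$, so the order $r$ in part 1 of Theorem 3.1 cannot be improved.
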